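# Lipschitz Functions as Leader's Objectives in Leader-Follower Problems and the Least Dimension of the Follower

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which functions can be the reduced objective of a leader with $n$ variables and a $C^1$ cost, when the follower minimizes a strongly convex $C^2$ cost over a fixed compact convex set. They are exactly the Lipschitz functions, and each arises from a linear leader and a follower who projects onto a convex body in $\mathbb R^{n+2}$. For $n\ge2$, the dimension $n+2$ cannot be lowered, even for convex functions. For $n=1$, the least dimension is $2$. We also consider any finite number of followers in a strongly monotone game. A Baire-typical Lipschitz function then requires one of them to have at least $n+1$ variables, and at least $n+2$ if $n\ge2$ and the followers do not interact.

**Key words:** *Leader-follower equilibrium, reduced objective, metric projection, direct search method, stationary point*

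## 1 Introduction

In a leader-follower problem, the leader chooses $x\in\mathbb R^n$, the follower replies with a solution $y(x)\in\mathbb R^m$ of his own problem, and the leader pays $\mathcal F(x)=F(x,y(x))$. Zhang and Lin [17] proposed a bilevel direct search method for this problem. Their follower minimizes a smooth cost over an arbitrary compact convex set that does not depend on $x$. Their analysis treats $\mathcal F$ as a Lipschitz function and aims at Clarke stationary points. Inexact direct search has been studied further in [4, 6].

When the costs are smooth, all the nonsmoothness of $\mathcal F$ comes from one convex set. One might therefore expect $\mathcal F$ to have more structure than a general Lipschitz function. This raises two questions. *Which functions are reduced objectives in this model, and how many variables does the follower need to produce them all?*

Two lines of earlier work are related. The first concerns individual pathologies. Projections onto convex sets need not be directionally differentiable, by examples of Kruskal [10] and Shapiro [16]. The second concerns inverse problems. Baes, Diehl and Necoara [2] obtained every continuous map as the solution of a parametric convex program, without requiring a smooth cost. Hempel, Goulart and Lygeros [8] represented continuous piecewise affine maps using constraints that depend on the parameter. Closest to our questions, Bolte, Le, Pauwels and Vaiter [3] showed that smooth bilevel programs produce general lower semicontinuous functions and polynomial ones produce general semialgebraic functions. These two results allow a nonconvex lower level. To our knowledge, neither the class of objectives nor the least dimension has been determined for a smooth, strongly convex follower with a fixed feasible set.

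Under Assumption 2.1 below, our contributions are as follows.

(a) Every Lipschitz map with $k$ components is obtained with a linear $F$ and a follower who projects onto a convex body with $C^{1,1}$ boundary. The follower has $n+k+1$ variables, or $k+1$ variables if $n=1$ (Theorem 3.2).

(b) We give a normal form for the blow-ups of $\mathcal F$ on an open dense set, for every follower dimension (Corollary 4.2).

(c) The dimensions in (a) are the least possible (Theorem 4.4). For $k=1$, an explicit convex function requires them.

(d) Many small followers cannot replace a large one. For a typical Lipschitz function, some follower needs at least $n+1$ variables. If $n\ge2$ and the followers do not interact, some follower needs $n+2$ (Theorem 4.5).

Section 2 describes the model. Section 3 constructs the follower's feasible set, and Section 4 proves the lower bounds. Section 5 gives consequences for direct search.

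## 2 The Leader-Follower Problem

### 2.1 The model

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with nonempty interior. Follower $i\in\{1,\dots,N\}$ minimizes $f_i(x,y)$ over $y_i\in\mathcal Y_i\subset\mathbb R^{m_i}$. Put
$$\mathcal Y=\prod_i\mathcal Y_i,\qquad G=(\nabla_{y_i}f_i)_{i=1}^N .$$
For $N=1$ we drop the index. We allow $F$ to take values in $\mathbb R^k$, so that several criteria can be treated together. The usual case is $k=1$.

**Assumption 2.1** *Each $\mathcal Y_i$ is compact and convex with nonempty interior. Near $\mathcal X\times\mathcal Y$, the map $F$ is $C^1$ and each $f_i$ is $C^2$. There is $\mu>0$ such that*
$$\langle G(x,y')-G(x,y),y'-y\rangle\ge\mu\|y'-y\|^2\qquad(x\in\mathcal X,\ y,y'\in\mathcal Y).\tag{2.1}$$

For one follower, (2.1) is condition (C2) of [17]. The interior condition costs nothing, since passing to affine hulls only lowers the dimensions. It ensures that $v^T\nabla_yG\,v\ge\mu\|v\|^2$ on $\mathcal X\times\mathcal Y$.

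For every $x$, the followers have a unique equilibrium $y(x)$ [7, Theorem 2.3.3]. It is characterized by
$$\nu(x):=-G(x,y(x))\in\mathcal N_{\mathcal Y}(y(x)),\tag{2.2}$$
where $\mathcal N_{\mathcal Y}$ is the normal cone. We say that the problem *represents* $h:\mathcal X\to\mathbb R^k$ if $\mathcal F(x):=F(x,y(x))$ equals $h(x)$ on $\mathcal X$. The followers *do not interact* if each $f_i$ depends only on $(x,y_i)$.

### 2.2 Lipschitz continuity

**Lemma 2.2** *Under Assumption 2.1, $y(\cdot)$ and $\mathcal F$ are Lipschitz.*

**Proof.** Let $y=y(x)$ and $y'=y(x')$. By (2.1) and (2.2),
$$\mu\|y-y'\|^2\le\langle G(x',y')-G(x,y'),y-y'\rangle,$$
and $G$ and $F$ are Lipschitz on $\mathcal X\times\mathcal Y$. ■

In [17], condition (C2) is presented as a consequence of smoothness and strict convexity. It is a separate hypothesis, as $f=y^4/4-xy$ shows, and we keep it throughout.

We shall distinguish functions by their behavior at small scales.

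**Definition 2.3** *A* blow-up *of a Lipschitz map $h$ at $a\in\operatorname{int}\mathcal X$ is a locally uniform limit on $\mathbb R^n$ of*
$$h_{a,t}(s):=\frac{h(a+ts)-h(a)}{t}$$
*along some sequence $t\downarrow0$. The point $a$ is* rich *for $h$ if every $1$-Lipschitz $g:\mathbb R^n\to\mathbb R^k$ with $g(0)=0$ is a blow-up of $h$ at $a$.*

The $1$-Lipschitz maps $\mathcal X\to\mathbb R^k$ form a complete metric space under the supremum norm. A property is *typical* if it holds on a residual subset. The next lemma is a category argument of a familiar kind; compare [13].

**Lemma 2.4** *A typical $1$-Lipschitz map has a dense set of rich points.*

**Proof.** Fix $a\in\operatorname{int}\mathcal X$, a $1$-Lipschitz $g$ with $g(0)=0$, and $j\in\mathbb N$. Let $O(a,g,j)$ consist of those $h$ for which, for some $t<1/j$, the map $h_{a,t}$ is defined on $\{\|s\|\le j\}$ and
$$\max_{\|s\|\le j}\|h_{a,t}(s)-g(s)\|<1/j .$$
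This set is open.

To see that it is dense, it suffices to approximate a $(1-\sigma)$-Lipschitz map $h$ with $0<\sigma<1$. For small $R>0$, put $r=\sigma R/2$ and define
$$\tilde h(x)=h(a)+g(x-a)\ \text{ if }\|x-a\|\le r,\qquad \tilde h(x)=h(x)\ \text{ if }\|x-a\|\ge R .$$
For $x$ in the first set and $x'$ in the second,
$$\|\tilde h(x)-\tilde h(x')\|\le r+(1-\sigma)\|x'-a\|\le\|x'-a\|-r\le\|x'-x\|.$$
By Kirszbraun's theorem, $\tilde h$ extends to a $1$-Lipschitz map on $\mathcal X$. The extension lies in $O(a,g,j)$ and is within $2R$ of $h$.

Now intersect the sets $O(a,g,j)$ over all $j$ and over countable dense sets of points $a$ and maps $g$, the latter for locally uniform convergence. ■

## 3 Construction of the Follower's Feasible Set

### 3.1 Convex bodies with prescribed projections

We first give a condition under which a map is part of a metric projection. The last step of the proof prescribes tangent hyperplanes to a $C^{1,1}$ convex body, a problem treated in general by Azagra and Mudarra [1].

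**Lemma 3.1** *Let $Z\subset\mathbb R^r$ be compact. Suppose that $v:Z\to\mathbb R^r$ and $\Phi:Z\to\mathbb R$ satisfy, for all $z,z'\in Z$,*
$$\|v(z')-v(z)\|\le\tfrac35\|z'-z\|,\qquad \Phi(z')-\Phi(z)-\langle z,v(z')-v(z)\rangle\ge\tfrac15\|z'-z\|^2.\tag{3.1}$$
*For every sufficiently large $R$, there is a convex body $\mathcal Y\subset\mathbb R^{r+1}$ with $C^{1,1}$ boundary such that, for each $z\in Z$, the point $(z,0)$ lies outside $\mathcal Y$ and its projection onto $\mathcal Y$ is*
$$Y(z)=\Big(v(z),\ \sqrt{R^2+2\Phi(z)-\|v(z)\|^2}\Big).$$

**Proof.** Applying (3.1) in both orders shows that $\Phi$ is Lipschitz. For large $R$, the last coordinate of $Y$ is therefore positive and $\frac1{10}$-Lipschitz. Hence
$$\|Y(z')-Y(z)\|^2\le0.37\|z'-z\|^2 .$$
Put $p(z)=(z,0)-Y(z)\ne0$. Since $\frac12\|Y\|^2=\frac12R^2+\Phi$,
$$\begin{aligned}\langle p(z),Y(z')-Y(z)\rangle&=\langle z,v(z')-v(z)\rangle-\Phi(z')+\Phi(z)+\tfrac12\|Y(z')-Y(z)\|^2\\&\le-0.015\|z'-z\|^2 .\end{aligned}$$

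The unit field $q=p/\|p\|$ is Lipschitz. Put $Y_0=Y-\varrho q$. For small $\varrho>0$,
$$\langle q(z),Y_0(z')-Y_0(z)\rangle=\langle q(z),Y(z')-Y(z)\rangle+\tfrac\varrho2\|q(z')-q(z)\|^2\le0 .$$
Thus $q(z)$ is an outer normal to $K=\operatorname{conv}Y_0(Z)$ at $Y_0(z)$. It is then also an outer normal, at $Y(z)$, to
$$\mathcal Y=\{y:\operatorname{dist}(y,K)^2\le\varrho^2\}.$$
Since $(z,0)=Y(z)+\|p(z)\|q(z)$, the projection is as stated. The function $\operatorname{dist}(\cdot,K)^2$ has a Lipschitz gradient, which does not vanish on the boundary of $\mathcal Y$. ■

### 3.2 Representation of Lipschitz maps

Call a single-follower problem a *projection problem* if $F$ is linear, $f(x,y)=\frac12\|y-Px\|^2$ for a matrix $P$, and $\mathcal Y$ is a convex body with $C^{1,1}$ boundary. Such a problem satisfies Assumption 2.1 with $\mu=1$.

**Theorem 3.2** *Let $h:\mathcal X\to\mathbb R^k$ be Lipschitz.*

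(a) *A projection problem with $m=n+k+1$ represents $h$.*

(b) *If $n=1$, a projection problem with $m=k+1$ represents $h$.*

(c) *Suppose that $h(x)=Lx+B\nabla\phi(Ax)$, where $L,B,A$ are matrices and $\phi:\mathbb R^r\to\mathbb R$ has a Lipschitz gradient. Then a projection problem with $m=r+1$ represents $h$.*

**Proof.** We verify (3.1) in each case and take $Px=(z,0)$, where $z$ depends linearly on $x$. In (a) and (b), choose $\varepsilon>0$ so that $\varepsilon h$ is $\frac1{10}$-Lipschitz.

(a) Take $z=(x,0)\in\mathbb R^{n+k}$, $v=(x/2,\varepsilon h(x))$ and $\Phi=\|x\|^2/4$. The first inequality in (3.1) is immediate. The left side of the second equals $\|x'-x\|^2/4$. Put $F=\varepsilon^{-1}(y_{n+1},\dots,y_{n+k})$.

(b) Take $z=xe_1\in\mathbb R^k$, $v=xe_1/2+\varepsilon h(x)$ and $\Phi(x)=\int_{x_0}^xs\,v_1'(s)\,ds$, for a fixed $x_0\in\mathcal X$. Then $v$ is $\frac35$-Lipschitz and $v_1'\ge\frac25$ almost everywhere. The left side of the second inequality is
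$$\int_x^{x'}(s-x)v_1'(s)\,ds\ge\tfrac15(x'-x)^2 .$$
Put $F=\varepsilon^{-1}\big((y_1,\dots,y_k)-xe_1/2\big)$.

(c) Choose $\varepsilon>0$ so that $\varepsilon\nabla\phi$ is $\frac1{10}$-Lipschitz, and let $\psi(z)=\|z\|^2/4+\varepsilon\phi(z)$. Take $z=Ax$, $v=\nabla\psi$ and $\Phi(z)=\langle z,v(z)\rangle-\psi(z)$. Then $v$ is $\frac35$-Lipschitz and $\psi$ is $\frac25$-strongly convex. The left side of the second inequality is
$$\psi(z)-\psi(z')-\langle\nabla\psi(z'),z-z'\rangle\ge\tfrac15\|z'-z\|^2 .$$
Put $F=Lx+\varepsilon^{-1}B\big((y_1,\dots,y_r)-Ax/2\big)$. ■

Together with Lemma 2.2, this shows that the reduced objectives are exactly the Lipschitz maps. In these examples the follower has a single constraint, which is always active with a positive multiplier. If that constraint were $C^2$, the implicit function theorem would make $y(\cdot)$ continuously differentiable.

## 4 Dimension Analysis

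### 4.1 Lower level problem

We show that, on an open dense set, a follower is either unconstrained to first order or moves within a hyperplane. The passage from a normal cone to a limiting subdifferential follows an idea from the theory of second epi-derivatives [15].

We use two classical facts [14, Theorems 24.8 and 31.5].

- A nonempty cyclically monotone set lies in the graph of the subdifferential of a proper closed convex function.
- For such a function $\chi$, the map $\operatorname{prox}_\chi=(I+\partial\chi)^{-1}$ is $1$-Lipschitz and is the gradient of a convex function.

**Proposition 4.1** *Under Assumption 2.1, there is an open dense set $U\subset\operatorname{int}\mathcal X$ with the following property. Fix $\bar x\in U$, and let $C=\nabla_xG$ and $Q=\nabla_yG$ at $(\bar x,y(\bar x))$. For a blow-up $\eta$ of $y(\cdot)$ at $\bar x$, put $\zeta(s)=-Cs-Q\eta(s)$. Each follower $i$ is of one of two types.*

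(I) *$\zeta_i\equiv0$ for every blow-up.*

(II) *There is a linear hyperplane $T_i\subset\mathbb R^{m_i}$ such that every blow-up satisfies $\zeta_i(s)\in\partial\chi_i(\eta_i(s))$ for all $s$. Here $\chi_i$ is proper, closed, convex and equal to $+\infty$ outside $T_i$, and it may depend on the blow-up.*

**Proof.** Obtain $U$ from $\operatorname{int}\mathcal X$ by removing the boundaries of the closed sets $\{x\in\mathcal X:\nu_i(x)=0\}$. These boundaries are closed and nowhere dense.

Suppose that $y_{\bar x,t}\to\eta$ along a sequence. Differentiability of $G$ gives $\nu_{\bar x,t}\to\zeta$ along the same sequence. If $\nu_i(\bar x)=0$, then $\nu_i$ vanishes near $\bar x$, which gives (I).

Otherwise let $T_i=\nu_i(\bar x)^\perp$. By (2.2),
$$\langle\nu_i(\bar x),\,y_i(\bar x+ts)-y_i(\bar x)\rangle\le0\le\langle\nu_i(\bar x+ts),\,y_i(\bar x+ts)-y_i(\bar x)\rangle .$$
Dividing by $t$ and passing to the limit gives $\eta_i(s)\in T_i$.

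Next take a cycle $s_0,\dots,s_p=s_0$, and put $x_l=\bar x+ts_l$. By (2.2),
$$\sum_{l=0}^{p-1}\langle\nu_i(x_l)-\nu_i(\bar x),\,y_i(x_{l+1})-y_i(x_l)\rangle\le0,$$
since the terms containing $\nu_i(\bar x)$ sum to zero. Dividing by $t^2$ and passing to the limit shows that the pairs $(\eta_i(s),\zeta_i(s))$ form a cyclically monotone set. Take a convex function whose subdifferential contains them, and add the indicator function of $T_i$. ■

By the Arzelà–Ascoli theorem, every blow-up of $\mathcal F$ at $\bar x$ has the form
$$g(s)=\nabla_xF\,s+\nabla_yF\,\eta(s),\tag{4.1}$$
where $\eta$ is a blow-up of $y(\cdot)$ and the Jacobians are evaluated at $(\bar x,y(\bar x))$.

**Corollary 4.2** *Let Assumption 2.1 hold, suppose that the followers do not interact, and fix $\bar x\in U$. There are matrices $L,B_i,A_i$ such that every blow-up of $\mathcal F$ at $\bar x$ has the form*
$$g(s)=Ls+\sum_iB_i\nabla\phi_i(A_is).\tag{4.2}$$
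*Here each $\phi_i:\mathbb R^{m_i-1}\to\mathbb R$ is convex, $\nabla\phi_i$ is $1$-Lipschitz, and $\nabla\phi_i(0)=0$. Only the $\phi_i$ depend on the blow-up.*

**Proof.** The matrix $Q$ is block diagonal, with symmetric positive definite blocks $Q_i$. For type (I), $\eta_i=-Q_i^{-1}C_is$. We absorb this term in $L$ and put $B_i=0$.

For type (II), choose an $m_i\times(m_i-1)$ matrix $E_i$ with range $T_i$ and $E_i^TQ_iE_i=I$. Write $\eta_i=E_iw$ and $A_i=-E_i^TC_i$. Then
$$A_is-w(s)=E_i^T\zeta_i(s)\in\partial(\chi_i\circ E_i)(w(s)).$$
Hence $w(s)=\operatorname{prox}_{\chi_i\circ E_i}(A_is)$, and $w(0)=0$. Substitute this in (4.1). ■

For a single follower this normal form cannot be restricted further, in the sense that every function (4.2) is itself represented with $m$ variables, by Theorem 3.2(c).

### 4.2 Upper level problem with a single follower

The obstruction is that the Euclidean norm, in two or more variables, is not a directional derivative of any $C^{1,1}$ function.

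**Lemma 4.3** *Let $\ell$ be linear and let $\phi$ have a Lipschitz gradient. Suppose that*
$$\|s\|=\ell(s)+\langle b,\nabla\phi(As)\rangle\qquad(s\in\mathbb R^n).$$
*Then $A$ is injective and $b\ne0$. If $n\ge2$, then $b\notin\operatorname{range}A$.*

**Proof.** If $Ad=0$, evaluation at $0$, $d$ and $-d$ gives $\|d\|=\ell(d)=-\ell(d)$, so $d=0$. If $b=0$, the norm would be linear.

Let $n\ge2$ and suppose that $b=\lambda Ae$ with $\|e\|=1$. The function $u=\lambda\,\phi\circ A$ has a Lipschitz gradient, and $\partial_eu=\|s\|-\ell(s)$. Choose a unit vector $e'\perp e$. The function
$$w(r):=u(e+re')-u(-e+re')=\int_{-1}^1\sqrt{\sigma^2+r^2}\,d\sigma-2r\ell(e')$$
has a Lipschitz derivative. However, for $r\ne0$,
$$w''(r)=\int_{-1}^1\frac{\sigma^2}{(\sigma^2+r^2)^{3/2}}\,d\sigma ,$$
which tends to $\int_{-1}^1|\sigma|^{-1}d\sigma=\infty$ as $r\to0$. ■

**Theorem 4.4** *Consider single-follower problems satisfying Assumption 2.1. Put*
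$$m^*(n,k)=\begin{cases}k+1,&n=1,\\ n+k+1,&n\ge2.\end{cases}$$

(a) *Every Lipschitz map $\mathcal X\to\mathbb R^k$ is represented with $m=m^*(n,k)$. A typical $1$-Lipschitz map is not represented with any smaller $m$.*

(b) *Let $a_1,a_2,\dots$ be distinct points that are dense in $\mathcal X$. The convex function*
$$h(x)=\sum_{j\ge1}2^{-j}\|x-a_j\|$$
*is not represented with any $m<m^*(n,1)$.*

**Proof.** (a) The first assertion is Theorem 3.2. For the second, suppose that a problem represents a map with a dense set of rich points, as in Lemma 2.4. Choose a rich point in $U$.

For each unit vector $c\in\mathbb R^k$, the map $s\mapsto\|s\|c$ is a blow-up there. By Corollary 4.2,
$$\|s\|=c^TLs+\langle B^Tc,\nabla\phi(As)\rangle ,$$
where $A$ and $B$ do not depend on $c$. By Lemma 4.3, both $B^T:\mathbb R^k\to\mathbb R^{m-1}$ and $A:\mathbb R^n\to\mathbb R^{m-1}$ are injective. Thus $m-1\ge k$. For $n\ge2$, their ranges meet only at zero, so $m-1\ge n+k$.

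(b) Choose $a_j\in U$. All the other summands are differentiable at $a_j$. By dominated convergence, the blow-up of $h$ at $a_j$ is $2^{-j}\|s\|$ plus a linear function. Apply Corollary 4.2 and Lemma 4.3 as in (a). ■

The exceptional set in Proposition 4.1 is needed. The projection of $(x,0)$ onto a sufficiently tall truncation of the cone $\{(u,t):\|u\|\le t\}$ is $(x/2,\|x\|/2)$. Thus a single norm is represented with $n+1$ variables, the multiplier vanishing at its kink. A dense set of such kinks requires one more variable when $n\ge2$.

### 4.3 Multi-follower problem

Kolmogorov's superposition theorem suggests replacing one large follower by many small ones. The next theorem limits this possibility.

Part (a) uses the entropy comparison of Vitushkin and Kolmogorov; see [9]. That comparison gives no information when $m_i=n+1$. For part (b) we instead use nested oscillations, as in the laminate proof of Ornstein's non-inequality [5, 12]. This argument is related to the failure of Lipschitz solvability for $\operatorname{div}v=g$ with bounded $g$ [11].

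**Theorem 4.5** *For a typical $1$-Lipschitz function $h:\mathcal X\to\mathbb R$, every problem that satisfies Assumption 2.1 and represents $h$ has the following properties, whatever the number of followers.*

(a) *$\max_im_i\ge n+1$.*

(b) *If $n\ge2$ and the followers do not interact, then $\max_im_i\ge n+2$.*

**Proof.** Let $h$ have a dense set of rich points, and fix a rich point $\bar x\in U$.

(a) Suppose that all $m_i\le n$. For $\tau=\mu/\|Q\|^2$ we have $\theta:=\|I-\tau Q\|<1$. By Proposition 4.1, each blow-up $\eta$ satisfies
$$\eta(s)=\Pi\big((I-\tau Q)\eta(s)-\tau Cs\big),\tag{4.3}$$
where $\Pi$ acts blockwise. Its block $\Pi_i$ is the identity for type (I) and $\operatorname{prox}_{\tau\chi_i}$ for type (II). In the latter case, $\Pi_i$ is $1$-Lipschitz, vanishes at zero, and factors through the orthogonal projection onto $T_i$. Note that $\dim T_i\le n-1$.

For $\|s\|\le1$, the arguments of $\Pi$ in (4.3) lie in a fixed ball $D$. Two blow-ups therefore satisfy
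$$\sup_{\|s\|\le1}\|\eta(s)-\eta'(s)\|\le(1-\theta)^{-1}\sup_D\|\Pi-\Pi'\| .$$
Round the values of each $\Pi_i$ of type (II) on a grid in $T_i$ whose spacing is a small multiple of $\epsilon$. By (4.1), this divides the blow-ups of $h$ into at most
$$\exp\big(O(\epsilon^{1-n}\log(1/\epsilon))\big)$$
classes, each of diameter at most $\epsilon$ on the unit ball.

On the other hand, the unit ball contains $c\epsilon^{-n}$ disjoint balls of radius $\epsilon$ that avoid the origin, for some $c>0$ and all small $\epsilon$. Place a cone of height $\epsilon$ or $-\epsilon$ on each ball. This gives $2^{c\epsilon^{-n}}$ functions that are $1$-Lipschitz, vanish at zero, and have mutual distance $2\epsilon$. All are blow-ups at $\bar x$, a contradiction for small $\epsilon$.

(b) Suppose that all $m_i\le n+1$. For every $1$-Lipschitz $g$, the function $g-g(0)$ has a decomposition (4.2), with fixed matrices. Normalize $\phi_i(0)=0$. The possible tuples $(\phi_i)$ are then compact for locally uniform convergence of functions and gradients.

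*Step 1: a bounded quantity.* Write $w_i=B_i\nabla\phi_i(A_i\,\cdot)$, and split the indices into two sets.

- For $i\in I_1$, the matrix $A_i$ is injective, hence square and invertible. Then $w_i=\partial_{b_i}u_i$, where $u_i=\phi_i\circ A_i$ and $b_i=A_i^{-1}B_i^T$.
- For $i\in I_0$, there is $d_i\ne0$ with $A_id_i=0$. Then $\partial_{d_i}w_i=0$.

Choose pairwise nonparallel vectors $\xi_1,\xi_2,\xi_3$ of norm at most $1/4$ such that $\xi_1+\xi_2+\xi_3=0$ and $\langle d_i,\xi_1\rangle\ne0$ for $i\in I_0$. Rescale the $d_i$ so that $\langle d_i,\xi_1\rangle=1$. Choose $a\perp\xi_2$ and $a'\perp\xi_3$ with $\langle a,\xi_1\rangle=\langle a',\xi_1\rangle=1$. To each decomposition associate
$$\Lambda=\sum_{i\in I_1}\langle b_i,\xi_1\rangle\,\partial_a\partial_{a'}u_i .$$
There is a constant $K$ such that $\|\Lambda\|_\infty\le K$ for all decompositions of all $g$.

Call an expression *$j$-tangential* if it is a fixed linear combination of terms $\partial_vW$, where $v\perp\xi_j$ is fixed and $W$ is one of the $w_i$ or a fixed first derivative of one of the $u_i$. By the choice of $a$ and $a'$, the function $\Lambda$ is both $2$-tangential and $3$-tangential. Moreover,
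$$\Lambda-\partial_ag+La=\sum_{i\in I_1}\partial_{\langle b_i,\xi_1\rangle a'-b_i}(\partial_au_i)-\sum_{i\in I_0}\partial_{a-d_i}w_i\tag{4.4}$$
is $1$-tangential.

*Step 2: one oscillation.* Call $(g,\rho,p)$ *admissible* if $g$ is $1$-Lipschitz, $\rho$ is a smooth compactly supported probability density, and $\nabla g=p$ near $\operatorname{supp}\rho$. Define
$$J(g,\rho)=\inf\int\rho\,\Lambda\in[-K,K],$$
where the infimum runs over all decompositions of $g-g(0)$.

Put $\beta_1=1$ and $\beta_2=\beta_3=0$. We claim that, if $(g,\rho,p)$ is admissible and $\|p\|\le1/4$, then for each $j$ there is an admissible triple $(\tilde g,\tilde\rho,p+\xi_j)$ with
$$J(\tilde g,\tilde\rho)\ge J(g,\rho)+\beta_j-\tfrac16.\tag{4.5}$$

To construct it, take the following three functions.

- $S$ is continuous and $2$-periodic, with slope $1$ on $(0,1)$ and slope $-1$ on $(1,2)$.
- $\kappa\ge0$ is smooth and $2$-periodic, has mean $1$, and has support in $(0,1)+2\mathbb Z$.
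- $\omega:\mathbb R^n\to[0,1]$ is smooth, equals $1$ near $\operatorname{supp}\rho$, and has compact support in an open set on which $\nabla g=p$.

For $\sigma>0$, set
$$g_\sigma(s)=g(s)+\sigma\,\omega(s)\,S(\langle\xi_j,s\rangle/\sigma),\qquad \rho_\sigma(s)=\rho(s)\,\kappa(\langle\xi_j,s\rangle/\sigma).$$
On $\operatorname{supp}\omega$ we have $\|\nabla g_\sigma\|\le1/2+O(\sigma)$ almost everywhere, so $g_\sigma$ is $1$-Lipschitz for small $\sigma$. Also $\nabla g_\sigma=p+\xi_j$ near $\operatorname{supp}\rho_\sigma$, and $\int\rho_\sigma\to1$.

Take any sequence $\sigma\to0$ and any decompositions of $g_\sigma-g_\sigma(0)$. Along a subsequence they converge to a decomposition of $g-g(0)$. One integration by parts gives $\int\rho\Lambda_\sigma\to\int\rho\Lambda$. For a $j$-tangential term, $v\perp\xi_j$ gives
$$\int(\rho_\sigma-\rho)\,\partial_vW_\sigma=-\int\big(\kappa(\langle\xi_j,s\rangle/\sigma)-1\big)\,W_\sigma\,\partial_v\rho\ \longrightarrow\ 0,$$
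because $W_\sigma$ converges locally uniformly and the periodic factor has mean zero. For $j=1$ we also have
$$\int(\rho_\sigma-\rho)(\partial_ag_\sigma-La)\ \longrightarrow\ \langle a,p+\xi_1\rangle-\langle a,p\rangle=1 .$$
By Step 1, in all three cases,
$$\int\rho_\sigma\Lambda_\sigma\ \longrightarrow\ \int\rho\Lambda+\beta_j\ \ge\ J(g,\rho)+\beta_j .$$
The sequence and the decompositions were arbitrary. Hence (4.5) holds for $\tilde g=g_\sigma$ and $\tilde\rho=\rho_\sigma/\int\rho_\sigma$, once $\sigma$ is small enough.

*Step 3: iteration.* Start with $g=0$ and $p=0$, and apply (4.5) cyclically with $j=1,2,3$. The slope runs through $0,\ \xi_1,\ -\xi_3,\ 0$, so its norm never exceeds $1/4$. Each cycle increases $J$ by at least $1/2$. This contradicts $|J|\le K$. ■

## 5 Applications

### 5.1 Stationary points

Theorem 3.2(b) realizes every Lipschitz function of one variable with a linear leader and a follower in the plane. We give two examples.

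First take $h(x)=x\sin\log|x|$ on $[-1,1]$, with $h(0)=0$. This reduced objective has no directional derivative at zero. Hence the directional differentiability asserted in [17, Proposition 2.4] needs a further hypothesis on $\mathcal Y$, as the examples in [10, 16] already indicate.

Next take a measurable set $E\subset[0,1]$ such that both $E$ and its complement meet every subinterval in positive measure. The classical function $h(x)=|E\cap[0,x]|$ is strictly increasing, yet its Clarke subdifferential is $[0,1]$ at every interior point. In the corresponding projection problem, every decision of the leader is Clarke stationary, while only $x=0$ is a local minimizer. Thus the stationarity conclusion of [17, Theorem 4.7] can be satisfied by every sequence of iterates, even with linear and quadratic costs and a $C^{1,1}$ boundary.

### 5.2 The information available to the leader

A leader in [17] observes the follower's decisions as well as her own costs. In the worst case, these observations give her no advantage.

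**Corollary 5.1** *There are a linear $F$ and a strongly convex quadratic $f$, with $m=n+2$, having the following property. For every $1$-Lipschitz $h:\mathcal X\to[-1,1]$, some convex body $\mathcal Y$ gives $\mathcal F=h$, and $y(x)$ is a function of $(x,h(x))$ that is the same for all $h$.*

**Proof.** In Theorem 3.2(a), take $\varepsilon=1/10$. The constant $R$ in Lemma 3.1 can be chosen uniformly over these functions $h$. The response is
$$y(x)=\Big(\frac x2,\ \frac{h(x)}{10},\ \sqrt{R^2+\frac{\|x\|^2}4-\frac{h(x)^2}{100}}\Big).\qquad■$$

Consider a leader who knows both costs and learns about $\mathcal Y$ only from exact responses. Any method she uses can be simulated with one evaluation of $h$ per response. Every lower bound on the number of function evaluations for this Lipschitz class, deterministic or randomized, therefore applies to her as well.

## 6 Conclusions

For smooth costs and a strongly convex follower with a fixed compact convex feasible set, the reduced objectives are exactly the Lipschitz functions. The least follower dimension that produces them all is $2$ for one leader variable and $n+2$ for $n\ge2$. Below this dimension, the blow-ups of the objective obey a restrictive normal form on an open dense set. The same threshold holds for the largest of any finite number of non-interacting followers.

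One case remains open. For interacting followers and $n\ge2$, we have shown that the largest follower needs at least $n+1$ variables and that $n+2$ suffice. We do not know which of these two values is the threshold.
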